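# How Much of the Arrival Model Must Be Learned? An Oracle Regret Bound for the Poisson-MNL Bandit

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Poisson-MNL bandit of Cai et al. (2026), the log arrival rate is linear in $d$ basis functions of the assortment and prices, and the regret bound grows in proportion to $d$. A retailer must therefore decide in advance how rich an arrival model to learn. We show that this decision can be avoided. Let the log arrival rate be any bounded function, and let $\varepsilon_m$ be its uniform distance from the span of the first $m$ basis functions. A single policy, which knows none of the $\varepsilon_m$, has regret
$$\tilde O\Big(d_z\sqrt T+\min_{m\le d}\big\{m\sqrt T+\sqrt m\,\varepsilon_mT\big\}\Big),$$
where $d_z$ is the dimension of the product features. This holds for every $d$ if the feature distribution is known, and for $d\le T^{1/4}$ otherwise. Up to logarithms, it matches the worst-case regret of a retailer who is told $m$ and $\varepsilon_m$. The main tool is a procedure, based on the $MM^*$ estimate of convex geometry, that exposes the error of a small model with far fewer observations than are needed to learn a large one.

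## 1. Introduction

Assortments and prices affect both the number of customers and what each one buys. Cai et al. (2026) capture this by combining Poisson arrivals with multinomial logit (MNL) choice. They take the log arrival rate to be linear in $d_x$ known basis functions and obtain regret $\tilde O((d_z+d_x)\sqrt T)$.

Suppose that decisions change traffic by a factor of at most $e^\varepsilon$. Ignoring the effect then costs $O(\varepsilon T)$, while learning it costs $\tilde O(d_x\sqrt T)$. The retailer does not know $\varepsilon$, and finding it out seems to require learning the effect. The same dilemma recurs whenever more basis functions are added, for instance when pairwise interactions are added to individual price effects.

We ask: *can a retailer do as well as if it had been told how much of the arrival model is worth learning?* In bandit problems such adaptation often has a polynomial price. Here it does not.

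1. **An oracle regret bound.** One policy competes with every truncation of the basis, whether or not any truncation is correct (Theorem 1). In the model of Cai et al., arrivals add only $\tilde O(\min\{\varepsilon T,d_x\sqrt T\})$ to the cost of learning choices (Corollary 1). Both bounds are optimal up to logarithms (Theorem 2).

2. **Finding an error without learning it.** Suppose a function is nearly linear in $D$ features and reaches $\gamma$ in absolute value somewhere on an arbitrary decision set. We find evidence of size $\eta\le\gamma/16$ with $\tilde O(D/\gamma^2+D^2\eta/\gamma^3)$ noisy evaluations (Lemma 2). Learning the function takes order $D^2/\gamma^2$ in the worst case. The saving of $\eta/\gamma$ is exactly what the oracle bound needs.

### 1.1. Related Literature

*Dynamic Assortment and Pricing.* With fixed arrivals and fixed assortment size, contextual MNL bandits have minimax regret $\tilde\Theta(d_z\sqrt T)$ (Chen et al. 2020). Cai et al. (2026) introduce decision-dependent arrivals. Their simulations suggest that little is lost when arrivals are in fact constant, but their bound charges $d_x\sqrt T$ in that case too.

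*Misspecification and Model Selection.* For one fixed $m$, Lattimore et al. (2020) and Foster et al. (2020) obtain regret $\tilde O(m\sqrt T+\sqrt m\,\varepsilon_mT)$ in linear bandits. For unknown $m$ and large decision sets, methods that combine base learners give $\tilde O(m^2\sqrt T)$ even when $\varepsilon_m=0$ (Agarwal et al. 2017, Cutkosky et al. 2021).

Zhu and Nowak (2022) show that regret $B$ in a small model forces regret $\Omega(dT/B)$ in dimension $d$. This rules out adaptation to the rate $\sqrt{mT}$ available with few decisions, but leaves room for the rate $m\sqrt T$.

The closest positive result is that of Cutkosky et al. (2022). On the Euclidean ball, they stay within $\tilde O(\sqrt T)$ of one hinted action while keeping regret $\tilde O(d\sqrt T)$. Their method estimates a Euclidean norm. On a general decision set, such a norm determines the largest error only up to a factor $\sqrt d$.

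| Work | Setting | Bound, omitting logarithms and choice learning |
|---|---|---|
| Cai et al. (2026) | $\varepsilon_d=0$ | $d\sqrt T$ |
| Lattimore et al. (2020), Foster et al. (2020) | $m$ given | $m\sqrt T+\sqrt m\,\varepsilon_mT$ |
| Cutkosky et al. (2021) | $m$ unknown, $\varepsilon_m=0$ | $m^2\sqrt T$ |
| Cutkosky et al. (2022) | ball, hint with gap $\Delta$ | $\sqrt T+\min\{\Delta T,d\sqrt T\}$ |
| This paper | $m$ and all $\varepsilon_m$ unknown | $\min_m\{m\sqrt T+\sqrt m\,\varepsilon_mT\}$ |

*Norm Estimation and Other Tools.* Maiti et al. (2026) estimate Euclidean norms from bandit feedback, and the preprint arXiv:2612.11476 studies estimation of a linear bandit's optimal value. Our task differs in that we need evidence that can be checked without trusting any model.

Several ingredients are borrowed.

- We treat decision rules as arms, following Dudík et al. (2011) and Hanna et al. (2023).
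- The easy case of Lemma 2 uses Levin's multiscale sampling (see Goldreich 2017). The benefit of repeating a query appears in Cutkosky et al. (2022).
- Nikolov et al. (2013) split a space along an ellipsoid and apply least squares on one part, in the setting of differential privacy.
- Our bias correction is a randomized one in the spirit of Rhee and Glynn (2015).

### 1.2. Notation

Let $L=\log(2T)$. The letters $c,C$ denote positive constants that may change between occurrences. They depend only on the parameters $K,\Lambda,\bar x,\bar v,p_l,p_h$ defined below, and $\tilde O$ hides such constants and a fixed power of $L$. Constants in sample sizes are taken sufficiently large.

"With high probability" means with failure probability at most $T^{-k}$, for any fixed $k$ we choose. Enlarging constants therefore permits union bounds over polynomially many events.

### 1.3. Outline

Section 2 gives the model and Section 3 the policy. Section 4 proves the regret bound and states the lower bounds. Section 5 concludes. The remaining proofs are in the Appendix.

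## 2. Problem Formulation

### 2.1. Choice Model with Poisson Arrival

In period $t$ the retailer sees features $z_t=(z_{jt})_{j\le N}$ with $z_{jt}\in\mathbb R^{d_z}$ and $d_z\ge1$. It chooses a decision $a_t=(S_t,p_t)\in\mathcal A$, where $|S_t|=K$ and prices lie in $[p_l,p_h]\subset(0,\infty)$. Then $n_t\sim\mathrm{Poisson}(\Lambda e^{f(a_t)})$ customers arrive. Each independently buys $j\in S_t$ with probability
$$q_j(v^*)=\frac{\exp(v^{*\top}z_{jt}-p_{jt})}{1+\sum_{k\in S_t}\exp(v^{*\top}z_{kt}-p_{kt})},$$
and buys nothing with the remaining probability $q_0(v^*)$. The retailer observes $n_t$ and all choices. It knows $\Lambda$, but neither $f$ nor $v^*$.

The retailer has an ordered list of bounded basis functions $x_1,\dots,x_d$ on $\mathcal A$. Put
$$\mathcal F_m=\operatorname{span}(x_1,\dots,x_m),\qquad \varepsilon_m=\min_{h\in\mathcal F_m}\|f-h\|_\infty .$$
Cai et al. treat the case $\varepsilon_d=0$.

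### 2.2. Retailer's Objective and Regret

Let $\rho_v(a,z)=\log\sum_{j\in S}p_jq_j(v)$. The expected revenue of a period is $R(a,z)=\Lambda e^{f(a)+\rho_{v^*}(a,z)}$, and the regret is
$$\mathcal R(T)=\mathbb E\sum_{t\le T}\Big[\sup_aR(a,z_t)-R(a_t,z_t)\Big].$$

### 2.3. Assumptions

**Assumption 1.** We have $\|f\|_\infty\le\bar x$, $\|v^*\|_2\le\bar v$ and $\|z_{jt}\|_2\le1$, where $\bar x,\bar v>0$ are known.

**Assumption 2.** The $z_t$ are i.i.d. Either their distribution is known, or $d\le T^{1/4}$.

Fixed features are a case of a known distribution. We need no density, eigenvalue or margin condition.

We make two harmless reductions. First, we take $\mathcal A$ finite. The ball $\{h\in\mathcal F_d:\|h\|_\infty\le2\bar x\}$ is compact and contains a best approximant of $f$. Hence some finite set contains, for each decision, one with the same assortment whose prices and values under every such $h$ agree to within $1/T$. Restricting to this set costs at most $C(1+\varepsilon_dT)$.

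Second, we round $T$ up to a power of four and pad the basis with zeros until $d$ is a power of two. In the algorithm and its analysis, all model sizes are powers of two.

## 3. Algorithm

The policy guesses the attainable per-period regret $g$. It fits only the arrival models that it can afford under this guess, and uses the larger models to search for errors in those fits. If every affordable fit is refuted, it doubles $g$.

### 3.1. Decision Rules and the Choice Model

Let $\mathcal V$ be a $1/(2T)$-net of the ball of radius $\bar v$, and let $v^\circ\in\mathcal V$ be nearest to $v^*$. Let $\mathcal H_m$ be a uniform $1/T$-net of $\{h\in\mathcal F_m:\|h\|_\infty\le2\bar x\}$.

A *rule* maps features to decisions. Let $\Pi^{(D)}$ consist of the rules
$$z\mapsto\arg\max_a\{h(a)+\rho_v(a,z)\},\qquad h\in\textstyle\bigcup_{m\le D}\mathcal H_m,\quad v\in\mathcal V.$$
By the usual volume bound, the nets can be chosen so that $\log|\mathcal V|\le Cd_zL$ and $\log|\Pi^{(D)}|\le C(D+d_z)L$. For a function $u(a,z)$, write $\mathsf Eu(\pi)=\mathbb E_z\,u(\pi(z),z)$.

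Let $\mathcal L_t(v)$ be the log-likelihood of all choices through period $t$. With $\beta=Cd_zL$, define
$$\mathcal C_t=\{v\in\mathcal V:\mathcal L_{t-1}(v)\ge\max_{\mathcal V}\mathcal L_{t-1}-\beta\}.$$

### 3.2. Observing the Log Arrival Rate

A count estimates $e^{f(a)}$, whereas the linear structure concerns $f(a)$. Repeating $a$ would remove the bias of the logarithm, but $a$ may be a poor decision once the features change. We therefore repeat it only rarely.

Let $\omega_0=\max\{1/2,1-e^{-2\bar x}\}$. The routine $\mathrm{Observe}(a,\hat f,\omega)$ takes a pilot estimate $\hat f:\mathcal A\to[-\bar x,\bar x]$ and a number $\omega\in(0,\omega_0]$. It offers $a$ once and sets
$$W=\min\{n_t,CL\}\,e^{-\hat f(a)}/\Lambda-1.$$
With probability $1-\omega^4$ it returns $W$.

Otherwise it *replays* $a$ in $J=\lceil CL\rceil$ batches of $\lceil CL/\omega^2\rceil$ periods. Let $W_j$ be the average of $n_te^{-\hat f(a)}/\Lambda-1$ over batch $j$, clipped to $[-\sigma,\sigma]$ with $\sigma=\omega/\sqrt{\omega_0}$. The routine then returns
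$$W+\omega^{-4}\sum_{j=2}^J\frac{(-1)^{j+1}}{j}\,W_1\cdots W_j .$$

### 3.3. Fitting and Checking a Model

We use the next routine on both decisions and rules, so we describe it on an abstract finite set $I$. Fix $\gamma\in[T^{-1/2},1]$. A *query* at $i\in I$ returns a fresh random variable $Y$, whose law depends only on $i$, with
$$\mathbb EY=\mu(i),\qquad \mathbb EY^2\le C_0,\qquad |Y|\le C_0L/\gamma, \tag{1}$$
where $C_0\ge1$ is a known constant.

A *signed mixture* is a vector $\alpha\in\mathbb R^I$ with $\|\alpha\|_1\le1$, and we write $\alpha(r)=\sum_i\alpha_ir(i)$. Single points are signed mixtures. Sampling from $|\alpha|$ and taking a median of means estimates $\alpha(\mu)$ to within $\tau\le C$, with high probability, from $O(L/\tau^2)$ queries.

Let $F$ be a space of functions on $I$ of dimension at most $m$. The Kiefer–Wolfowitz theorem (Lattimore and Szepesvári 2020, Theorem 21.1) gives a distribution $\xi$ on at most $m^2$ points and a basis $\phi$ of $F$ such that
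$$\mathbb E_\xi\,\phi\phi^\top=\mathrm{Id},\qquad \max_{i\in I}\|\phi(i)\|_2^2\le m. \tag{2}$$
We call $\xi$ the *design* of $F$.

The routine $\mathrm{Fit}(M,D,\gamma,\eta)$ takes sizes $M\le D\le\sqrt T$ and a tolerance $0<\eta\le\gamma/16$. It also takes nested spaces $F_1\subseteq F_2\subseteq F_4\subseteq\dots\subseteq F_D$ with $\dim F_m\le m$, designs $\xi_m$ and bases $\phi_m$. Put
$$\bar\eta=\max\Big\{\eta,\frac{\gamma}{8\sqrt D}\Big\},\qquad \bar h_m(i)=\phi_m(i)^\top\mathbb E_{\xi_m}[\phi_m\mu].$$

1. For each $m\le M$, estimate $\bar h_m$ by $h_m$, replacing the expectation by an average over $\lceil CL^2MD/\gamma^2\rceil$ queries drawn from $\xi_m$.
2. For each $m\le M$ with $\|h_m\|_\infty\le\sqrt{C_0}+1$, collect *candidates* from every $m'\le D$.
   - If $m'<m$, take a point maximizing $|h_m-h_{m'}|$.
   - If $m'\ge m$, take the output of the search in Lemma 2, run on $F_{m'}$ with responses $Y-h_m(i)$.
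3. For each candidate $\alpha$, estimate $\alpha(\mu-\bar h_m)$ to within $\bar\eta/4$, using fresh queries and an independent copy of $h_m$.
4. Return $h_m$ for any $m$ from step 2 whose estimates are all at most $\bar\eta/2$ in absolute value. If there is none, *reject*.

### 3.4. The Policy

**Algorithm 1.** Try the guesses $g=T^{-1/2},2T^{-1/2},4T^{-1/2},\dots$ in order. For each guess, start with $\Pi=\Pi^{(d)}$ and run phases $\Delta=2^{-8},2^{-9},\dots$ as long as $\Delta\ge16g$. A phase sets
$$M=\min\{d,g\sqrt T\},\qquad D=\min\{d,\Delta\sqrt T\},\qquad \Pi\leftarrow\Pi\cap\Pi^{(D)},$$
and has five stages.

1. **Pilot.** Run $\mathrm{Fit}(M,D,\sqrt\Delta,g)$ on $I=\mathcal A$ with the spaces $\mathcal F_m$. A query at $a$ returns $\bar x+\mathrm{Observe}(a,\bar x,\omega_0)$. Let $\hat f$ be the output, clipped to $[-\bar x,\bar x]$.
2. **Features.** If the feature distribution is known, set $\hat{\mathsf E}=\mathsf E$. Otherwise play any rule in $\Pi$ for $\lceil CL(D+d_z)(\Delta^{-2}+MD/\Delta)\rceil$ periods. Let $\hat{\mathsf E}$ be the empirical version of $\mathsf E$ over the features seen in those periods.
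3. **Arrivals.** Run $\mathrm{Fit}(M,D,\Delta,g)$ on $I=\Pi$ with the spaces $\hat{\mathsf E}\mathcal F_m$. A query at $\pi$ returns $\hat{\mathsf E}\hat f(\pi)+\mathrm{Observe}(\pi(z_t),\hat f,4\sqrt\Delta)$. Call the output $h$.
4. **Choices.** While some $\pi\in\Pi$ and $v,v'\in\mathcal C_t$ satisfy $\hat{\mathsf E}(\rho_v-\rho_{v'})(\pi)>3\Delta$, play that $\pi$ for one period. Then pick any $\hat v\in\mathcal C_t$.
5. **Elimination.** Keep the rules whose score $h(\pi)+\hat{\mathsf E}\rho_{\hat v}(\pi)$ is within $19\Delta$ of the largest.

If Fit rejects or $\Pi$ becomes empty, move to the next guess. If all phases of a guess finish, play a remaining rule until the end. Rules are always selected before the current features are seen, and the policy stops at period $T$.

## 4. Regret Analysis

### 4.1. Regret Bound

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 satisfies*
$$\mathcal R(T)=\tilde O\Big(d_z\sqrt T+\min_{1\le m\le d}\big\{m\sqrt T+\sqrt m\,\varepsilon_mT\big\}\Big).$$

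**Corollary 1.** *Suppose also that $f$ is linear in $d_x$ known functions, and let $\varepsilon=\sup f-\inf f$. Use the basis consisting of the constant function followed by these functions, so that $d=d_x+1$. Then*
$$\mathcal R(T)=\tilde O\big(d_z\sqrt T+\min\{\varepsilon T,\ d_x\sqrt T\}\big).$$

The corollary follows from $\varepsilon_1=\varepsilon/2$ and $\varepsilon_d=0$.

**Remark 1.** When arrivals are constant, the regret has the classical MNL order and does not depend on $d_x$. The same policy keeps the order of Cai et al. when the arrival effect is strong.

**Remark 2.** If $\varepsilon_m=O(m^{-b})$ for an unknown $b\ge3/2$, taking $d=\lfloor T^{1/4}\rfloor$ gives regret $\tilde O(d_z\sqrt T+T^{1/2+1/(2b+1)})$.

### 4.2. Proof of the Regret Bound

We first analyze the search for errors, then the arrival and choice estimates, and finally the regret.

#### 4.2.1. Finding a Large Residual

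**Lemma 1.** *Let $\|\cdot\|$ be a norm on $\mathbb R^k$ with dual norm $\|\cdot\|_*$, let $Z$ be standard Gaussian, and let $A>0$. There are complementary orthogonal projections $P,Q$ with*
$$\mathbb E\|PZ\|\le A,\qquad \mathbb E\|QZ\|_*\le Ck\log(2k)/A .$$

On the range of $P$, noise is small in the norm of interest, so we can estimate directly. On the range of $Q$, noise is small in the dual norm, so it cannot easily corrupt a separating hyperplane. The next lemma uses both facts.

**Lemma 2.** *Let $\dim F\le D\le\sqrt T$, $s=\gamma/\sqrt D$ and $0<\eta\le\gamma/16$. There is a search that makes*
$$\tilde O\big(D/\gamma^2+D^2\eta/\gamma^3\big)$$
*queries satisfying (1) and outputs $O(L)$ signed mixtures, with the following property. Suppose $r:I\to\mathbb R$ satisfies*

- *$\|r\|_\infty\ge\gamma$;*
- *$\min_{h\in F}\|r-h\|_\infty\le s/100$;*
- *$|\mu-r|\le s/100$ on the support of the design of $F$.*

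*Then, with high probability, some output has $|\alpha(r)|\ge\max\{\eta,s/8\}$.*

#### 4.2.2. Bounding the Arrival Rate Error

**Lemma 3.** *Let $e_m=\min_{h\in F_m}\|\mu-h\|_\infty$. Fit makes $\tilde O(MD/\gamma^2+D^2\eta/\gamma^3)$ queries, and the following hold with high probability.*

*(a) If $8\sqrt m\,e_m\le\bar\eta$ for some $m\le M$, it does not reject.*

*(b) If $100\sqrt{m'}e_{m'}\le\gamma$ for some $m'\le D$, any function it returns is uniformly within $2\gamma$ of $\mu$.*

**Lemma 4.** *The output $Y$ of $\mathrm{Observe}(a,\hat f,\omega)$ satisfies $\mathbb EY^2\le C$ and $|Y|\le CL/\omega^2$. The expected number of replay periods is at most $CL^2\omega^2$. If $|e^{f(a)-\hat f(a)}-1|\le\omega$, then $|\hat f(a)+\mathbb EY-f(a)|\le T^{-2}$.*

In particular, the queries of Stages 1 and 3 always satisfy (1).

#### 4.2.3. Bounding the Per-customer Revenue Error

**Lemma 5.** *Let $B_t=\max_{v,v'\in\mathcal C_t}(\rho_v-\rho_{v'})(a_t,z_t)$. Under any policy, with high probability, $v^\circ\in\mathcal C_t$ for all $t\le T$ and $\sum_{t\le T}B_t\le Cd_zL\sqrt T$.*

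#### 4.2.4. Bounding the Expected Regret

*Proof of Theorem 1.* Let $m^*$ attain
$$G=\min_{m\le d}\max\{m/\sqrt T,\ 400\sqrt m\,\varepsilon_m\}.$$
Since $\varepsilon_m$ is nonincreasing, restricting $m$ to powers of two loses at most a factor of two. It therefore suffices to prove $\mathcal R(T)=\tilde O(GT+d_z\sqrt T)$.

Define
$$V(\pi)=\mathsf E(f+\rho_{v^*})(\pi),\qquad V^*=\mathbb E_z\max_a\{f(a)+\rho_{v^*}(a,z)\},$$
and call $V^*-V(\pi)$ the *gap* of $\pi$. Revenue is bounded and $1-e^{-u}\le u$, so playing $\pi$ for one period costs at most $C$ times its gap in expectation.

We have $|\rho_v-\rho_{v'}|\le2\max_{j\in S}|z_j^\top(v-v')|$. Hence some $\pi^\circ\in\Pi^{(m^*)}$ has gap at most $2\varepsilon_{m^*}+4/T$.

The features in Stage 2 are drawn after $\Pi$ and $\hat f$ are fixed. Hoeffding's inequality and a union bound give, with high probability and uniformly on $\Pi$ and $\mathcal V$,
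$$|(\hat{\mathsf E}-\mathsf E)\rho_v|\le\Delta,\qquad |(\hat{\mathsf E}-\mathsf E)\hat f|\le\Delta,\qquad |(\hat{\mathsf E}-\mathsf E)(f-\hat f)|\le\frac{\|f-\hat f\|_\infty}{1200}\sqrt{\frac{\Delta}{MD}}. \tag{3}$$

There are $O(L^2)$ phases in all. We argue up to the first failure of (3), Lemma 3 or Lemma 5, since later periods add only $O(1)$ to the expected regret. Every phase has $16/\sqrt T\le\Delta\le2^{-8}$, which lets us absorb the terms $1/T$ and $T^{-2}$ below.

**Step 1: Phases with $\Delta\ge G$ are accurate, whatever the guess.** In such a phase $m^*\le D$.

In Stage 1, Lemma 4 gives $e_m\le\varepsilon_m+T^{-2}$. Lemma 3(b) then applies with $m'=m^*$. Unless Fit rejects, $\|f-\hat f\|_\infty\le3\sqrt\Delta$, and so $|e^{f-\hat f}-1|\le4\sqrt\Delta$.

By Lemma 4, the query mean $\mu$ in Stage 3 is within $T^{-2}$ of
$$\hat{\mathsf E}\hat f+\mathsf E(f-\hat f)=\hat{\mathsf E}f+(\mathsf E-\hat{\mathsf E})(f-\hat f).$$
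Together with (3), this gives
$$\|\mu-\mathsf Ef\|_\infty\le2\Delta,\qquad e_m\le\varepsilon_m+\frac{\Delta}{200\sqrt{MD}}. \tag{4}$$
Thus $100\sqrt{m^*}e_{m^*}\le G/4+\Delta/2\le\Delta$. By Lemma 3(b), any output satisfies $\|h-\mathsf Ef\|_\infty\le4\Delta$.

At the end of Stage 4 we have $v^\circ\in\mathcal C_t$, so
$$|\hat{\mathsf E}\rho_{\hat v}-\mathsf E\rho_{v^*}|\le3\Delta+\Delta+1/T\le5\Delta.$$
Every score is therefore within $9\Delta$ of $V(\pi)$.

The rule $\pi^\circ$ lies in $\Pi^{(D)}$ and has gap at most $\Delta$. By induction over the phases it survives, and every survivor has gap at most $38\Delta$.

Within a guess, $\Pi$ only shrinks, and all gaps are at most $C$. Consequently, in *every* phase,
$$\text{each rule in }\Pi\text{ has gap at most }C(\Delta+G). \tag{5}$$
After the last phase, the gap is at most $C(g+G)$.

**Step 2: A guess $g\ge G$ is never abandoned.** All phases of such a guess have $\Delta\ge G$, so $\pi^\circ$ remains in $\Pi$. Moreover $m^*\le M$.

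In Stage 1 we have $8\sqrt{m^*}e_{m^*}\le g$. In Stage 3, (4) gives
$$8\sqrt{m^*}e_{m^*}\le\frac g{50}+\frac{\Delta}{25\sqrt D}\le\bar\eta .$$
By Lemma 3(a), neither call rejects. Since $G\ge T^{-1/2}$, every guess that is tried satisfies $g\le2G$.

**Step 3: The cost of a phase.** We use $MD\le g\Delta T$ and $D^2\le\Delta^2T$.

By Lemmas 3 and 4, the expected length of Stage 1 is
$$\tilde O(MD/\Delta+D^2g/\Delta^{3/2})=\tilde O(gT).$$
The number of queries in Stage 3 is
$$\tilde O(MD/\Delta^2+D^2g/\Delta^3)=\tilde O(gT/\Delta). \tag{6}$$
Each of these causes $\tilde O(\Delta)$ replays in expectation. Stage 1 and the replays thus occupy $\tilde O(gT)$ periods, each of which costs at most $C$.

In all other periods the policy plays a rule in $\Pi$. The term $G$ in (5), together with the periods after the last phase, contributes at most $CGT$ overall. It remains to sum the term $\Delta$ over Stages 2 to 4.

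- *Stage 2* takes time only when the distribution is unknown, and then $MD\le D^2\le4\sqrt T$. Its contribution is $\tilde O((D+d_z)/\Delta+(D+d_z)MD)=\tilde O(d_z\sqrt T+gT)$.
- *Stage 3* contributes $\tilde O(gT)$, by (6).
- In a period of *Stage 4*, (3) shows that $B_t$ has conditional mean at least $\Delta$. By Lemma 5, all such periods together contribute at most $\mathbb E\sum_tB_t=\tilde O(d_z\sqrt T)$.

Summing over the $O(L^2)$ phases and using $g\le2G$ completes the proof. ∎

### 4.3. Lower Bound

The next result transfers two standard constructions to this model: the hypercube (Lattimore and Szepesvári 2020, Chapter 24) and the nearly orthogonal features of Lattimore et al. (2020).

**Theorem 2.** *Fix $m,T\ge1$ and $0<\varepsilon\le\bar x$, and let $N$ be large enough. For each statement below there is a basis on which it holds for every policy, even one that knows $m$, $\varepsilon$ and the choice model.*

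*(i) Some $f\in\mathcal F_m$ with $\|f\|_\infty\le\varepsilon$ gives $\mathcal R(T)\ge c\min\{\varepsilon T,m\sqrt T\}$.*

*(ii) Some $f$ with $\|f\|_\infty\le\bar x$ and $\varepsilon_m\le\varepsilon$ gives $\mathcal R(T)\ge c\min\{T,\sqrt{m/L}\,\varepsilon T\}$.*

Part (i) with $\varepsilon=\bar x$ and part (ii) show that both arrival terms in Theorem 1 are necessary, up to logarithms and the trivial cap of order $T$. Part (i) also matches Corollary 1. The term $d_z\sqrt T$ is necessary for fixed $K$ and large $N$ and $T$ (Cai et al. 2026, Theorem 3).

## 5. Conclusion

A retailer need not decide in advance whether decisions affect traffic, or how many basis functions describe the effect. It suffices to order the basis functions. The larger models can then be used to search for errors, at a cost comparable to the regret of the best truncation.

The result is statistical. Algorithm 1 enumerates exponentially many rules, and we have not optimized logarithms or the dependence on $K$ and $\Lambda$. Its optimality concerns bounds that do not depend on the number of decisions. The condition $d\le T^{1/4}$ is used only to pay for Stage 2, and we do not know whether it can be removed.

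## Appendix

We repeatedly use the fact that the expected seminorm of a centered Gaussian vector is monotone in its covariance. This follows from Jensen's inequality.

### A. Proof of Lemma 1

The $MM^*$ estimate of Figiel, Tomczak-Jaegermann and Pisier (see Pisier 1989, Chapters 2 and 3) states that, for every norm on $\mathbb R^k$, some invertible $U$ satisfies
$$\mathbb E\|UZ\|\cdot\mathbb E\|U^{-\top}Z\|_*\le Ck\log(2k),$$
with $C$ universal. Replacing $U$ by $(UU^\top)^{1/2}$ changes neither Gaussian law, so we take $U$ positive definite.

Let $\tau=\mathbb E\|UZ\|/A$. Let $P$ project onto the eigenspaces of $U$ with eigenvalue at least $\tau$, and let $Q=\mathrm{Id}-P$. Then $P\preceq\tau^{-2}U^2$ and $Q\preceq\tau^2U^{-2}$. Monotonicity in the covariance gives both bounds. ∎

### B. Proof of Lemma 2

If $F=\{0\}$, the hypotheses cannot hold and the search outputs nothing. Otherwise take $\xi,\phi$ as in (2) and define $\|u\|=\max_i|u^\top\phi(i)|$. Then
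$$\|u\|_2\le\|u\|\le\sqrt D\,\|u\|_2,$$
and the dual unit ball is the convex hull of the points $\pm\phi(i)$.

Choose $u$ with $\|r-u^\top\phi\|_\infty\le s/100$. Then $\|u\|\ge0.99\gamma$, and $|\mu-u^\top\phi|\le s/50$ on the support of $\xi$.

**Case 1: $\eta\le s/8$.** We have $\|\mu\|_{L^2(\xi)}\ge0.97s$ and $|\mu|\le\sqrt{C_0}$. Consider the $J=O(L)$ levels $\tau=s/2,s,2s,\dots$ that are at most $\sqrt{C_0}$. Since
$$\mathbb E_\xi\mu^2\le s^2/4+\sum_\tau4\tau^2\,\xi(|\mu|\ge\tau),$$
some level has $\xi(|\mu|\ge\tau)\ge s^2/(8J\tau^2)$.

At each level, draw $\lceil CLJ\tau^2/s^2\rceil$ points from $\xi$ and estimate $\mu$ at each to within $\tau/8$. Output the point with the largest absolute estimate. This uses $\tilde O(s^{-2})$ queries in total.

At the level identified above, with high probability the output has $|\mu|\ge3\tau/4$. It therefore has $|r|\ge s/8$.

**Case 2: $\eta>s/8$.** Let $n=\lceil CL^4D^2\eta/\gamma^3\rceil$. Because $s/8<\eta\le\gamma$, this exceeds a large multiple of both $L^4/s^2$ and $\eta^2/s^4$.

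Query independent points $i_1,\dots,i_n\sim\xi$ and write
$$y=\frac1n\sum_l\phi(i_l)Y_l=u+b+\zeta,$$
where $\zeta=y-\mathbb Ey$. Bessel's inequality gives $\|b\|_2\le s/50$, and (1) gives $\operatorname{Cov}\zeta\preceq(C_0/n)\,\mathrm{Id}$.

*Comparison with Gaussian noise.* Let $\Sigma=\sum_lY_l^2\phi(i_l)\phi(i_l)^\top$. The matrix Chernoff inequality (Tropp 2015, Theorem 5.1.1) states that a sum $\Sigma$ of independent positive semidefinite $k\times k$ matrices of norm at most $R$ has
$$\mathbb E\|\Sigma\|_{\rm op}\le2\|\mathbb E\Sigma\|_{\rm op}+R\log k.$$
Here $R=C_0^2L^2/s^2$, so $\mathbb E\|\Sigma\|_{\rm op}\le Cn$.

Now symmetrize the sum defining $\zeta$, replace the random signs by Gaussians, and condition on the queries. For any seminorm $\mathsf N$ this gives
$$\mathbb E\,\mathsf N(\zeta)\le\frac{\sqrt{2\pi}}n\,\mathbb E\|\Sigma\|_{\rm op}^{1/2}\;\mathbb E\,\mathsf N(Z)\le\frac{C}{\sqrt n}\,\mathbb E\,\mathsf N(Z).$$

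Apply Lemma 1 with $A=c\gamma\sqrt n$ for a small $c$. Then
$$\mathbb E\|P\zeta\|\le\gamma/300,\qquad \mathbb E\|Q\zeta\|_*\le\frac{CDL}{\gamma n}.$$
By the Markov and Chebyshev inequalities, with probability at least $1/2$,
$$\|P\zeta\|\le\frac\gamma{50},\qquad 2\eta\|Q\zeta\|_*\le\frac{s^2}{1000},\qquad |\langle\zeta,Qu\rangle|\le\sqrt{\frac{6C_0}{n}}\,\|Qu\|_2 . \tag{7}$$

*The two outputs.* Compute
$$w\in\arg\min_{\|w'\|\le2\eta}\|Q(y-w')\|_2 .$$
The first output is a point maximizing $|\phi(i)^\top(Py+Qw)|$. If $Q(y-w)\ne0$, the second is a signed mixture $\alpha$ with
$$\sum_i\alpha_i\phi(i)=\nu:=\frac{Q(y-w)}{\|Q(y-w)\|_*}.$$
Such an $\alpha$ exists because $\nu$ lies in the dual unit ball.

Assume (7), and put $\delta=\|Q(u-w)\|_2$.

*If $\delta\le s/5$, the first output succeeds.* Indeed,
$$\|Py+Qw-u\|\le\|P\zeta\|+\sqrt D\,(\|b\|_2+\delta)\le\gamma/4 .$$
At the first output we therefore have $|u^\top\phi|\ge0.49\gamma$, and so $|r|\ge0.48\gamma\ge\eta$.

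*If $\delta>s/5$, the second output succeeds.* We have $\|Qu\|_2\le\delta+2\eta$. By (7) and the size of $n$, it follows that $|\langle\zeta,Qu\rangle|\le\delta s/100+s^2/1000$. Hence
$$\begin{aligned}\langle Q(y-w),u-w\rangle&=\delta^2+\langle b,Q(u-w)\rangle+\langle\zeta,Qu\rangle-\langle Q\zeta,w\rangle\\&\ge\delta^2-0.03\,\delta s-0.002\,s^2>0 .\end{aligned}$$
So $\nu$ is defined and $\langle\nu,u\rangle>\langle\nu,w\rangle$.

The first-order condition for $w$ says that $w$ maximizes $\langle\nu,\cdot\rangle$ over the ball $\|\cdot\|\le2\eta$. Thus $\langle\nu,w\rangle=2\eta$, and $\alpha(r)\ge2\eta-s/100\ge\eta$.

Repeating the construction $O(L)$ times independently gives success with high probability. ∎

### C. Proof of Lemma 3

The function $\bar h_m$ is the $L^2(\xi_m)$ projection of $\mu$ onto $F_m$. By (2) and Bessel's inequality,
$$\|\mu-\bar h_m\|_\infty\le(1+\sqrt m)\,e_m\le2\sqrt m\,e_m. \tag{8}$$

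For a fixed signed mixture $\alpha$, the quantity $\alpha(h_m)$ is an average of independent terms with mean $\alpha(\bar h_m)$. These terms have second moment at most $C_0m$ and absolute value at most $C_0mL/\gamma$. Bernstein's inequality gives, with high probability,
$$|\alpha(h_m-\bar h_m)|\le\frac{\gamma}{100\sqrt D}. \tag{9}$$

A union bound makes (9) hold at all support points of all the designs. By (2), it follows that $\|h_m-\bar h_m\|_\infty\le\gamma/100$.

The copy of $h_m$ used in step 3 is independent of the candidates, so (9) bounds its error by $\bar\eta/8$. Estimating $\alpha(\mu)$ to within $\bar\eta/8$ takes $O(LD/\gamma^2)$ queries, so step 3 attains the stated accuracy. The bound on $\|h_m\|_\infty$ in step 2 ensures that the responses $Y-h_m(i)$ satisfy (1) with a larger constant. The query count now follows from Lemma 2.

*(a)* By (8), $\|\mu-\bar h_m\|_\infty\le\bar\eta/4$. Thus $m$ meets the condition in step 2, and all its estimates are at most $\bar\eta/2$ in absolute value. This holds whichever candidates are proposed.

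*(b)* Suppose $h_m$ is returned, and let $r=\mu-\bar h_m$. Every candidate for $m$ then has $|\alpha(r)|\le3\bar\eta/4$. Assume for contradiction that $\|r\|_\infty\ge\gamma$.

If $m'\ge m$, the uniform distance from $r$ to $F_{m'}$ is $e_{m'}\le\gamma/(100\sqrt{m'})$. The responses $Y-h_m(i)$ have mean $r+\bar h_m-h_m$, so (9) supplies the last hypothesis of Lemma 2. Some candidate therefore has $|\alpha(r)|\ge\bar\eta$.

If $m'<m$, then (8) gives $\|(h_{m'}-h_m)-r\|_\infty\le\gamma/25$. The candidate from $m'$ therefore has $|r|\ge23\gamma/25>\bar\eta$.

Both cases give a contradiction. Hence $\|r\|_\infty<\gamma$ and $\|\mu-h_m\|_\infty\le2\gamma$. ∎

### D. Proof of Lemma 4

Since $\sigma\le\sqrt{\omega_0}<1$, the sum over $j$ is at most $\sigma^2/(1-\sigma)\le C\omega^2$ in absolute value. It is used with probability $\omega^4$ and weight $\omega^{-4}$. This gives the bounds on $|Y|$ and $\mathbb EY^2$. The expected number of replays is $\omega^4J\lceil CL/\omega^2\rceil\le CL^2\omega^2$.

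Let $w=e^{f(a)-\hat f(a)}-1$, and suppose $|w|\le\omega$. Then $\sigma-|w|\ge c\omega$. By Poisson tail bounds and the Cauchy–Schwarz inequality, $\mathbb EW$ and $w':=\mathbb EW_j$ both differ from $w$ by at most an arbitrarily high inverse power of $2T$. By independence of the batches,
$$\mathbb EY=\mathbb EW+\sum_{j=2}^J\frac{(-1)^{j+1}(w')^j}{j}.$$
The omitted tail of this series is at most $\sigma^J/(1-\sigma)$, and $\log(1+\cdot)$ is $C$-Lipschitz on $[-\sigma,\sigma]$. Therefore $\mathbb EY$ is within $T^{-2}$ of $\log(1+w)=f(a)-\hat f(a)$. ∎

### E. Proof of Lemma 5

Define
$$H_t(v)=\Lambda e^{f(a_t)}\Big(1-\sum_{j\in S_t\cup\{0\}}\sqrt{q_j(v)q_j(v^*)}\Big).$$
The Poisson generating function shows that
$$\exp\Big(\tfrac12[\mathcal L_t(v)-\mathcal L_t(v^*)]+\sum_{l\le t}H_l(v)\Big)$$
is a martingale with mean one. By Ville's inequality and a union bound, with high probability its exponent is at most $\beta/4$ for all $t$ and all $v\in\mathcal V$.

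Also, with high probability and for all $t\le T$,
$$\mathcal L_t(v^*)-\mathcal L_t(v^\circ)\le T^{-1}\sum_{l\le T}n_l\le\beta/2.$$
These two facts imply that $v^\circ\in\mathcal C_t$ and that $\sum_{l<t}H_l(v)\le\beta$ for every $v\in\mathcal C_t$.

Let $A_t=\sum_{j\in S_t}z_{jt}z_{jt}^\top$ and $\Gamma_t=\mathrm{Id}+\sum_{l<t}A_l$. The choice probabilities are bounded below by a constant, and $v^\top z_{jt}-p_{jt}=\log(q_j(v)/q_0(v))$. Hence
$$H_t(v)\ge c\,(v-v^*)^\top A_t(v-v^*).$$
It follows that $(v-v')^\top\Gamma_t(v-v')\le C\beta$ for $v,v'\in\mathcal C_t$. Since $\operatorname{tr}(\Gamma_t^{-1}A_t)\le K$,
$$B_t^2\le C\beta\operatorname{tr}(\Gamma_t^{-1}A_t)\le C\beta\log\frac{\det\Gamma_{t+1}}{\det\Gamma_t}.$$
Summing gives $\sum_tB_t^2\le Cd_z^2L^2$, and the Cauchy–Schwarz inequality completes the proof. ∎

### F. Proof of Theorem 2

Set all product features to zero, and let $f$ depend only on the assortment. Every assortment then has the same maximal per-customer revenue. Hence period $t$ costs at least $c(\max f-f(S_t))$.

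*(i)* Let $x(S)$ range over all of $\{\pm1\}^m$. For $u\in\{\pm1\}^m$, put
$$f_u=(\delta/m)\,u^\top x,\qquad \delta=\min\{\varepsilon,c'm/\sqrt T\}.$$
Flipping one coordinate of $u$ changes each log Poisson mean by $2\delta/m$. For small $c'$, the two laws of the history have Kullback–Leibler divergence at most $CT\delta^2/m^2\le1/2$.

By Pinsker's inequality, for uniform $u$ we have $\mathbb P(x_j(S_t)\ne u_j)\ge1/4$ for all $j$ and $t$. Each such disagreement costs at least $c\delta/m$. The average regret is therefore at least $c\delta T$.

*(ii)* Let $\kappa=\sqrt{8\log(4T)/m}$. Hoeffding's inequality for random sign vectors gives unit vectors $u_1,\dots,u_{4T}\in\mathbb R^m$ with $|u_i^\top u_j|\le\kappa$ for $i\ne j$.

Label the assortments by $1,\dots,4T$, using every label, and let $x(S)=u_i$ when $S$ has label $i$. Put $\delta=\min\{\bar x,\varepsilon/\kappa\}$. Let $f_i$ equal $\delta$ on label $i$ and zero elsewhere. Then $\|f_i-\delta u_i^\top x\|_\infty\le\varepsilon$.

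Until label $i$ is offered, the history under $f_i$ has the same law as under $f=0$. At most $T$ labels are offered. So for uniform $i$, label $i$ is never offered with probability at least $3/4$, and the average regret is at least $c\delta T$. ∎
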